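# WELL-CONDITIONED FRAMES AND EIGENBASES FROM POLYNOMIALLY MANY PROBES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bank of probes supplies coordinates for every input if its members never fail together. How far from failure can an explicit bank stay? For the Wronskian bank recently proposed for frame averaging, we show that this margin is exponentially small. We then construct an explicit bank of polynomially many $n\times n$ matrices that imitates Gaussian noise. Added to any matrix, it gives any fixed number of smallest singular values their Gaussian tail exponents, up to an arbitrarily small loss. It follows that pseudospectral shattering needs only $O(\log n)$ random bits, which is optimal. Most members of one fixed polynomial-size list give any input matrix separated eigenvalues and a well-conditioned eigenbasis. For frames on $n$ vectors in $\mathbb R^d$, we obtain $n^{1+o(1)}d^{O(1)}$ explicit probes with margin $n^{-1/2-o(1)}d^{-O(1)}$. On an $s$-parameter family of inputs, $s+1$ probes from a fixed bank give an inverse-polynomial margin, and this count is sharp.

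## 1 INTRODUCTION

Coordinates computed from an input are useful only if they are stable. Frame averaging extracts axes from a point cloud, and diagonalization extracts them from a matrix. Both break down on a degenerate set. Gaussian noise keeps them away from that set, but a reproducible method should draw its choices from a short, fixed list.

Anonymous (2026) gives such a list for frames. A whitened input is a matrix $U$ in $\mathrm{St}_{d,n}=\{U\in\mathbb R^{d\times n}:UU^\top=I\}$. A *probe* is a matrix $P\in\mathbb R^{n\times d}$ with orthonormal columns, and it fails where $UP$ is singular. That paper proves that $d(n-d)+1$ Wronskian probes never fail together. It leaves open how close they come. We measure this by the *margin*
$$\min_U\ \max_j\ \sigma_{\min}(UP_j).$$
The Wronskian margin turns out to be exponentially small in $n$ for every fixed $d\ge2$ (Section 3). This raises a broader question: how much of the quantitative genericity of a Gaussian matrix can an explicit list have?

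Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\beta=\dim_{\mathbb R}\mathbb F$. For a square matrix $X$, let $N(X,t)$ count its singular values below $t$. A *bank* is a finite list, and probabilities refer to a uniformly chosen member. A bank is *explicit* if it can be computed deterministically in time polynomial in the dimension, its length and the number of digits requested. A *contraction* has operator norm at most one.

**Theorem 1 (Gaussian exponents from a polynomial bank).** *Fix $0<\alpha\le1$ and an integer $k_0\ge1$. There is $C$ such that, for all $n\ge2$ and $0<\varepsilon\le n^{-C}$, an explicit bank of at most $\varepsilon^{-C}$ contractions $E\in\mathbb F^{n\times n}$ satisfies*
$$\Pr\big[N(A+E,t)\ge k\big]\ \le\ \varepsilon^{-\alpha}\,t^{\beta k^2}\tag{1}$$
*for every $A\in\mathbb F^{n\times n}$, every $1\le k\le k_0$ and every $t\ge\varepsilon$.*

The exponent $\beta k^2$ is the codimension of the matrices of corank $k$. It is also the exponent for Gaussian matrices (Szarek, 1991).

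**Invertibility is not enough.** Any positive exponent in (1) makes a single matrix well conditioned. Eigenvalues, however, move with the perturbation, so one member of the bank must control $A+E-zI$ for a continuum of shifts $z$. This requires an exponent larger than the dimension of the parameter set, which Theorem 1 provides.

**Theorem 2 (Shattering with logarithmically many bits).** *There is an absolute constant $C$ with the following property. For $n\ge2$ and $\gamma,\delta\in(0,\frac12]$, there is an explicit bank of at most $(n/\gamma\delta)^C$ complex matrices $E$ with $\|E\|\le\gamma$ such that, for every $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$, with probability at least $1-\delta$,*
$$A+E=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1},\qquad \min_{i\ne j}|\lambda_i-\lambda_j|\ge\Big(\frac{\gamma\delta}{n}\Big)^{C},\qquad \|V\|\|V^{-1}\|\le\Big(\frac n{\gamma\delta}\Big)^{C}.$$
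*Every bank with this property has at least $\lfloor n/4\rfloor/\delta$ members.*

**Theorem 3 (Stable probes).** *Let $n>d\ge1$.*

*(a) An explicit bank of $n^{1+o(1)}d^{O(1)}$ probes has margin at least $n^{-1/2-o(1)}d^{-O(1)}$ on $\mathrm{St}_{d,n}$.*

*(b) Fix $s\ge0$. For $K\ge1$ and $0<\delta\le\frac12$, there is an explicit bank of $(nK/\delta)^{O_s(1)}$ probes with the following property. For every $K$-Lipschitz map $[0,1]^s\to\mathrm{St}_{d,n}$, all but a $\delta$ fraction of the $(s+1)$-tuples of probes have margin at least $(\delta/nK)^{O_s(1)}$ on its image.*

For fixed $d$, both exponents of $n$ in (a) are optimal. The count $s+1$ in (b) is optimal when $n\ge d+s$. In particular, two fixed probes suffice along a trajectory, whatever the number of particles.

**Scope.** The results are asymptotic, and the constants are far too large for practical use. We report no experiments. The frame statements concern labeled, full-rank inputs.

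## 2 RELATED WORK

**Frames and rank condensers.** Continuous weighted frames were introduced by Dym et al. (2024). The probes of Anonymous (2026) come from lossless rank condensers (Forbes & Guruswami, 2015), whose guarantee is algebraic. Apers et al. (2026) study a quantitative version, robust subspace designs. They note that Wronskian designs can have arbitrarily poor robustness, and give probabilistic and explicit constructions. Proposition 4 quantifies this weakness for the Legendre probes used in frame averaging.

**Oblivious perturbations.** Sankar et al. (2006) proved that Gaussian noise makes every matrix well conditioned. Chenakkod et al. (2026) reduced the randomness to $O(n\log n)$ bits and asked how many bits are needed. Their condition number is $O(n)$. Ours is a larger polynomial, obtained from exponentially fewer bits.

**Pseudospectral shattering.** Banks et al. (2023) proved the conclusion of Theorem 2 for Gaussian noise. Shah et al. (2024) obtained it from $n^{1+a}$ random entries for any fixed $a>0$, and obtained quasi-polynomial bounds from $n\operatorname{polylog}n$ entries. Derandomization is posed as an open problem in Amsel et al. (2026). Colbrook (2026) gives a deterministic algorithm that computes a perturbation from $A$, whereas our bank is fixed before $A$ is known. Our deduction of Theorem 2 from the two smallest singular values follows Banks et al. and Shah et al.

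**Saving random bits.** Reducing dimension in stages, with a seed for each stage, is an idea of Kane et al. (2011). Running all scales at once, so that their costs do not add, is inspired by the sorting network of Ajtai et al. (1983). Our basic random objects are the tensor product expanders of Harrow & Low (2009).

## 3 HOW CLOSE TO FAILURE IS THE WRONSKIAN BANK?

Identify $\mathbb R^n$ with the polynomials of degree less than $n$, using the orthonormal Legendre basis of $L^2[-1,1]$. The Wronskian probe $P(t)$ spans the orthogonal complement of the polynomials that vanish to order $d$ at $t$.

**Proposition 4 (Exponentially small margin).** *For $n>d\ge2$ there is $U\in\mathrm{St}_{d,n}$ with $\sigma_{\min}(UP(t))\le(2n)^d2^{-n}$ for all $t\in[-1,1]$.*

*Proof.* Let the row space of $U$ contain $f_\pm(x)=((1\pm x)/2)^{n-1}$. For $t\le0$, let $g$ be the Taylor polynomial of $f_+$ at $t$ of degree $d-1$. On $[-1,1]$,
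$$|g|\le\sum_{j<d}\binom{n-1}{j}2^{-(n-1-j)}\le2^{1-n}(2n)^{d-1}.$$
The probe annihilates $f_+-g$, and $\|f_+\|_2^2=2/(2n-1)$. Hence $\sigma_{\min}(UP(t))\le\|g\|_2/\|f_+\|_2\le(2n)^d2^{-n}$. For $t\ge0$ use $f_-$. □

Adding nodes in $[-1,1]$ therefore cannot repair the bank.

**From margins to stable frames.** Suppose $m$ probes have margin $\gamma$ on an $\mathrm O(d)$-invariant set. Give the frame $\operatorname{polar}(UP_j)$ a weight proportional to $\chi_j$, defined as $2\sigma_{\min}(UP_j)/\gamma-1$ clipped to $[0,1]$. This weighted frame is equivariant. In the Frobenius norm, $\chi_j$ is $2/\gamma$-Lipschitz, and so is the polar factor on $\{\chi_j>0\}$ (Li, 1995). Since $\sum_j\chi_j\ge1$, the frame average of any 1-Lipschitz function $\mathrm O(d)\to[-1,1]$ is $6m/\gamma$-Lipschitz in $U$.

## 4 AN EXPLICIT BANK WITH GAUSSIAN EXPONENTS

We first leave only a bounded number of small singular values. We then reach their singular vectors through a fixed number of linear functionals. The remaining problem has constant dimension, where independent noise is affordable.

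### 4.1 Bounded corank

**Proposition 5 (Bounded corank).** *There is an absolute constant $C_0$ such that every $p\ge1$ admits an integer $k\ge1$ with the following property. For $n\ge2$ and $\varepsilon\le n^{-C_0}$, an explicit bank of $\varepsilon^{-O_p(1)}$ contractions satisfies $\Pr[N(A+E,\varepsilon)>k]\le\varepsilon^p$ for every $A\in\mathbb F^{n\times n}$.*

*Proof outline.* We add perturbations $H^*OH$ at geometrically decreasing scales. The sketch $H$ has about as many rows as there are small singular values, and the mixer $O$ removes a constant fraction of those values. A fresh sketch at each of the $O(\log(1/\varepsilon))$ steps would cost too many bits.

Instead, each step receives a constant number of new bits, and all sketches reuse earlier ones. Stage $b$ of a sketch reads the bits that arrived between $2b$ and $b$ steps earlier. The current small singular vectors depend on those bits. However, they lie very close to a moderately larger subspace that was determined before the bits arrived.

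The scale ratio between steps is an absolute constant. The failure probability per step can be made arbitrarily small by increasing $k$. This gives every exponent $p$. Appendix A contains the full proof. □

### 4.2 Reduction to constant dimension

**Lemma 6 (Compression).** *Let $U,V\in\mathbb F^{n\times m}$ have orthonormal columns. For every bank and $t>0$ there is $A$ with $N(U^*EV,t)\le N(A+E,t)$ for all members $E$.*

*Proof.* Complete $U,V$ to orthonormal bases by $U_\perp,V_\perp$, and put $A=xU_\perp V_\perp^*$. The vector $v=Vy-x^{-1}V_\perp U_\perp^*EVy$ satisfies $\|v\|\ge\|y\|$ and $(A+E)v=UU^*EVy+O(\|y\|/x)$. Take $x$ large and apply the min–max principle. □

The next condition is a quantitative form of the Hautus test from control theory.

**Lemma 7 (A border of constant width).** *For every $p\ge1$ there are $m$ and $C$ with the following property. For $\eta\le n^{-C}$, there is an explicit bank of at most $\eta^{-C}$ pairs of contractions $E_0\in\mathbb F^{n\times n}$, $D\in\mathbb F^{m\times n}$ such that, for every $A$, with probability at least $1-\eta^p$ the matrix $M=A+E_0$ satisfies*
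$$\min\{\|Mv\|,\|M^*v\|\}+\|Dv\|\ge\eta\|v\|\quad\text{for all }v.\tag{2}$$

*Proof.* Put $\varepsilon=\eta^{1/3}$. Proposition 5 with exponent $3p+1$ gives $E_0$ and an integer $k$. With exponent $p'=3p+3k+1$ it gives an integer $h-1$ and, in dimension $nh$, an independent matrix $E'$.

Let $Dv$ list the entries in the first $h$ rows of $h^{-1/2}E'(v\otimes I_h)$. Then $D$ is a contraction with $m=h^2$ rows. For a unit vector $v$, the columns of $v\otimes I_h$ are orthonormal. By Lemma 6, with probability at least $1-\varepsilon^{p'}$ the top $h\times h$ block of $E'(v\otimes I_h)$ has a singular value at least $\varepsilon$. In that case $\|Dv\|\ge2\rho$, where $\rho=\varepsilon/(2\sqrt h)$.

Condition on $E_0$ with $N(M,\varepsilon)\le k$. Consider the left and right singular spaces of $M$ for the values below $\varepsilon$. Their unit spheres have $\rho$-nets of total size at most $2(3/\rho)^{2k}\le\varepsilon^{-3k}$, if $C$ is large. Thus $\|Dv\|\ge\rho\|v\|$ on both spaces, except with total probability $2\varepsilon^{3p+1}\le\eta^p$.

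Split an arbitrary $v$ as $v_0+v_1$, with $v_0$ in the right singular space and $v_1$ orthogonal to it. Then $\|v_1\|\le\|Mv\|/\varepsilon$ and $\rho\|v_0\|\le\|Dv\|+\|v_1\|$. Hence $\|Mv\|+\|Dv\|\ge\frac12\rho\varepsilon\|v\|\ge\eta\|v\|$. The same argument applies to $M^*$. □

We use the bound $\Pr[N(Z,t)\ge k]=O_m(t^{\beta k^2})$ for a standard $m\times m$ Gaussian matrix $Z$ over $\mathbb F$ (Szarek, 1991).

**Lemma 8 (Noise on the border).** *Suppose (2) holds with $\eta\le1$ and $\|D\|\le1$. Let $G\in\mathbb F^{m\times m}$ have independent real coordinates, uniform on $[-\frac1{2m},\frac1{2m}]$. Then*
$$\Pr\big[N(M+D^*GD,t)\ge k\big]=O_{m,k}\big((t/\eta^2)^{\beta k^2}\big).$$

*Proof.* We may assume $t\le\eta/2$. By (2), the matrix $[M,\,-D^*]$ is onto, with least singular value at least $\eta/\sqrt2$. Its kernel has dimension $m$. So $\{(Dv,y):Mv=D^*y\}$ lies in an $m$-dimensional subspace $\mathcal R\subset\mathbb F^{2m}$ that does not depend on $G$.

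Suppose $f=(M+D^*GD)v$ has $\|f\|<t\|v\|$, and put $x=Dv$. Since $\|G\|\le1$, condition (2) gives $\|x\|\ge\eta\|v\|/4$. Write $f=Mv'-D^*y'$ with $\|(v',y')\|\le\sqrt2\|f\|/\eta$. Then $(x-Dv',-Gx-y')\in\mathcal R$, so
$$\operatorname{dist}\big((x,-Gx),\mathcal R\big)<t'\|x\|,\qquad t'=6t/\eta^2.$$
On the event in question, the graph of $-G$ therefore has $k$ principal angles to $\mathcal R$ with sines below $t'$.

This graph has density $O_m(1)$ with respect to the invariant measure on the Grassmannian. The probability is thus $O_m(\Pr[N(Q_1,t')\ge k])$, where $Q_1$ is the top half of a uniform $2m\times m$ isometry $Q$. Write $Q=Z(Z^*Z)^{-1/2}$ with $Z$ Gaussian, and let $Z_1$ be the top half of $Z$. Since $Q$ is independent of $Z^*Z$,
$$\Pr[N(Q_1,t')\ge k]\,\Pr[\|Z\|\le1]\le\Pr[N(Z_1,t')\ge k].$$
Szarek's bound completes the proof. □

*Proof of Theorem 1.* Apply Lemma 7 to $2A$, with $\eta=\varepsilon^{\alpha/(8k_0^2)}$ and $p=16k_0^4/\alpha$. Divide the cube of Lemma 8 into equal cells of diameter at most $\varepsilon$, and let $\widehat G$ be the center of the cell containing $G$. Put
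$$E=\tfrac12\big(E_0+D^*\widehat GD\big).$$
These contractions form an explicit bank of size $\varepsilon^{-O(1)}$. For $t\ge\varepsilon$ we have $N(A+E,t)\le N(2A+E_0+D^*GD,3t)$. The probability in (1) is therefore at most $\varepsilon^{2k_0^2}+O(\varepsilon^{-\alpha/2}t^{\beta k^2})$. This gives (1) when $C$ is large. □

## 5 EIGENBASES AND FRAMES

### 5.1 Shattering

*Proof of Theorem 2.* Let $x=(\gamma\delta/n)^{C'}$ with $C'$ a large constant. Take $E$ from Theorem 1 with $\mathbb F=\mathbb C$, $k_0=2$, $\alpha=1/30$ and $\varepsilon=x^3$. The bank consists of the matrices $\gamma E$. Put $M=A+\gamma E$. Since $x\le\gamma^{80}$, for every $z$ and $t\ge x^3$,
$$\Pr[N(M-zI,t)\ge k]\le x^{-1/5}t^{2k^2},\qquad k=1,2.$$

Write $s_1(z)\le s_2(z)$ for the two smallest singular values of $M-zI$. Both are 1-Lipschitz in $z$. Set $t=3x^3$ and $\Sigma=\{z:s_1(z)<t\}$, a subset of the disc $|z|\le2$. A union bound over an $x$-net of this disc, together with Markov's inequality, shows that with probability $1-O(x^{3/10})\ge1-\delta$,
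$$s_2(z)\ge x\ \text{ for all }|z|\le2,\qquad \operatorname{area}\Sigma\le x^{-1/2}t^2=9x^{11/2}.\tag{3}$$

Suppose two eigenvalues $\lambda,\lambda'$, counted with multiplicity, are within $x^2$. For $|z-\lambda|\le x^2$, Weyl's product inequality gives $s_1(z)s_2(z)\le|z-\lambda||z-\lambda'|\le2x^4$. Then $\Sigma$ contains a disc of area $\pi x^4$, contradicting (3). So all gaps exceed $x^2$.

Around an eigenvalue, draw at least $x^2/(4t)$ circles with radii in $[x^2/4,x^2/2]$, spaced by $t$. If each contained a point with $s_1<t/2$, then $\Sigma$ would contain as many disjoint discs of radius $t/2$. Their total area is at least $3\pi x^5/16$, again contradicting (3). So the resolvent has norm at most $2/t$ on one circle. By contour integration, the spectral projector has norm at most $x^2/t\le1/x$. Scale each pair of dual left and right eigenvectors to have equal norms. Then $\|V\|_F\|V^{-1}\|_F\le n/x$.

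For the lower bound, take up to $\lfloor n/4\rfloor$ members of any bank and list each twice, as $E_1,E_2,\dots$. Choose orthonormal $v_1,v_2,\dots$ so that the vectors $E_lv_l$ are pairwise orthogonal. This is possible because step $l$ imposes $2(l-1)<n$ linear conditions. Set $Av_l=-E_lv_l$, and let $A$ vanish on the orthogonal complement. Then $\|A\|\le\gamma$, and each chosen member leaves a repeated eigenvalue at zero. □

### 5.2 Probes

It suffices to construct contractions $P\in\mathbb R^{n\times d}$. Indeed, if $P=P'R$ is a thin QR factorization, then $\|R\|\le1$ and $\sigma_{\min}(UP')\ge\sigma_{\min}(UP)$.

*Proof of Theorem 3(b).* Use Theorem 1 with $\mathbb F=\mathbb R$, $k_0=1$ and $\alpha=1/(2s+2)$. Let $P$ consist of the first $d$ columns of $E$. By Lemma 6, $\Pr[\sigma_{\min}(UP)<2\varepsilon]\le2\varepsilon^{1-\alpha}$ for each $U$. The image has an $\varepsilon$-net of size $O_s((K/\varepsilon)^s)$. The probability that $s+1$ independent probes all fall below $2\varepsilon$ at some net point is $O_s(K^s\varepsilon^{1/2})$. Otherwise their margin is at least $\varepsilon$. Take $\varepsilon$ to be a large power of $\delta/(nK)$. □

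For (a) we use a theorem of Guruswami et al. (2010). It gives an explicit linear isometry $\Phi:\mathbb R^n\to\mathbb R^{n'}$, where $n'=O(n)$ may be taken to be a square, such that $\|\Phi v\|_1\ge\sqrt{n'}\|v\|/\Delta$ with $\Delta=n^{o(1)}$. We also use explicit regular graphs on $n'$ vertices with nontrivial normalized eigenvalues at most $\lambda$ in modulus and degree $\lambda^{-O(1)}$ (Hoory et al., 2006).

*Proof of Theorem 3(a).* Let $y_i\in\mathbb R^d$ be the rows of $\sqrt{n'}\,\Phi U^\top$. Averaging over $i$, we have $\mathbb E\|y_i\|^2=d$, and $\mathbb E|\langle y_i,v\rangle|\ge1/\Delta$ for unit $v$. Put $z_i=y_i$ if $\|y_i\|\le2d\Delta$, and $z_i=0$ otherwise. Truncation lowers the second average by at most $1/(2\Delta)$, so $\mathbb E z_iz_i^\top\succeq I/(4\Delta^2)$.

Take a graph with $\lambda=1/(32d^2\Delta^4)$ and degree $m=(2d\Delta)^{O(1)}$, where $m>d$. At some vertex $x$, the average of $z_iz_i^\top$ over the neighbors is within Frobenius distance $4d^2\Delta^2\lambda=1/(8\Delta^2)$ of the global average. Let $F_x$ consist of the rows of $m^{-1/2}\Phi$ indexed by these neighbors. It is a contraction, and $UF_x^\top=RU'$ with $U'\in\mathrm{St}_{d,m}$ and $\sigma_{\min}(R)\ge(8\Delta^2n')^{-1/2}$.

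The bank consists of all $F_x^\top P$, where $x$ is any vertex and $P$ runs over the bank of part (b) in dimension $m$, with $s=0$, $K=1$ and $\delta=\frac12$. □

**Sharpness.** If $n\ge d+s$, fix $d-1$ rows of $U$ and let the last row range over an $s$-sphere orthogonal to them. Any $s$ determinants $\det(UP_j)$ are linear in that row, so they have a common zero. Thus (b) needs $s+1$ probes and (a) needs at least $n-d+1$. Also, for any $m$ probes, a random unit row $u$ satisfies $\max_j\|uP_j\|=O(\sqrt{(d+\log m)/n})$ with positive probability. This bounds the margin from above.

## 6 DISCUSSION AND OPEN QUESTIONS

**Size.** Wronskian coverage needs only $d(n-d)+1$ probes. Can an explicit bank of $O(dn)$ probes have inverse-polynomial margin, uniformly in $d$?

**Constants.** Our bank has the Gaussian exponent in the threshold, but its dependence on $n$ is a large polynomial. We do not know whether a polynomial-size bank can also match the Gaussian dependence on $n$.

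## A PROOF OF THE BOUNDED CORANK ESTIMATE

Throughout, we use the min–max principle and its consequence
$$N(X+Y+Z,\ t-\|Y\|)\le N(X,t)+\operatorname{rank}Z.\tag{4}$$

### A.1 Mixers and sketches

We rely on two published results.

- **Tensor product expanders** (Harrow & Low, 2009, with the generators of Kassabov, 2007). For each $k$ there is $g$ such that, for every sufficiently large power of two $m$, some explicit list of $2^g$ matrices in $\mathrm U(m)$ averages $U^{\otimes k}\otimes\bar U^{\otimes k}$ to within $\frac12$ of its Haar average, in operator norm. This normalization follows from constant degree and constant gap by padding with identities and taking short products.
- **Concentration** (Meckes & Meckes, 2013). Under Haar measure, a function on $\mathrm U(m)$ that is 1-Lipschitz in the Frobenius norm has central moment of order $2a$ at most $O_a(m^{-a})$.

**Lemma 9 (Mixers).** *For each integer $a\ge1$ there is $C_a$ with the following property. For every integer $\ell\ge1$ and power of two $m\ge C_a$, there is an explicit bank of $2^g$ isometries $O$ of $\mathbb F^m$, with $\ell\le g\le C_a\ell$, such that for all $X,Y\succeq0$, all $Z$ and all $\gamma>0$, each of the events*
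$$\Big|\operatorname{tr}(XOYO^*)-\frac{\operatorname{tr}X\operatorname{tr}Y}m\Big|>\gamma\|X\|_F\|Y\|_F,\qquad|\operatorname{tr}(XOZ)|>\gamma\|X\|_F\|Z\|_F$$
*has probability at most $C_a\gamma^{-2a}(m^{-a}+2^{-\ell})$.*

*Proof.* Let $U$ be a product of $\ell$ independent expander elements with $k=2a$. Multiply it by a uniform $2^e$-th root of unity, where $2^e>4a$. For $\mathbb F=\mathbb C$ put $O=U$. For $\mathbb F=\mathbb R$ let $O$ be the action of $U\in\mathrm U(m/2)$ on $\mathbb R^m$.

If $i+j\le4a$, the mean of $U^{\otimes i}\otimes\bar U^{\otimes j}$ is within $2^{-\ell}$ of its Haar mean. Indeed, both means vanish for $i\ne j$, and for $i=j$ this is a subrepresentation of the case $i=j=2a$.

The first expression equals $\operatorname{tr}(XOY_0O^*)$, where $Y_0$ is the traceless part of $Y$. After division by the Frobenius norms, each expression is therefore a matrix coefficient $f(U)$, between vectors of norm at most one, of a direct sum of representations with $i+j\le2$. Then $|f|^{2a}$ is such a coefficient with $i+j\le4a$, so its mean is within $2^{-\ell}$ of its Haar mean.

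Under Haar measure, $f$ is $O(1)$-Lipschitz and has mean zero. For the first expression this holds because the Haar mean of $OY_0O^*$ is self-adjoint, traceless and commutes with an irreducible action. Concentration and Markov's inequality finish the proof. □

**Lemma 10 (Sketches).** *For each integer $u\ge1$ there is $C'_u$ with the following property. For powers of two $q\ge8$ and $m\ge C'_u$, there is an explicit random map $P:\mathbb F^{q^{64}m}\to\mathbb F^{q^{32}m}$ that uses at most $C'_u\log_2q$ bits and has $\|P\|^2\le q^{32}$. For every subspace $Z$ of dimension at most $qm$, with probability at least $1-q^{-u}$,*
$$\big|\|Pv\|-\|v\|\big|\le\|v\|/q\quad\text{on a subspace of }Z\text{ of codimension at most }m/q.\tag{5}$$

*Proof.* We compose 32 independent maps, each dividing the dimension by $q$. A map with target dimension $m'\ge q^{32}m$ has the form $R=[O_1\ \cdots\ O_q]$, so $\|R\|^2=q$. The $O_i$ are pairwise independent mixers, indexed by the values of a random affine function on the field with $2^g\ge q$ elements.

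Let $V$ be an orthonormal basis of a subspace of dimension $h\le qm$, with blocks $V_1,\dots,V_q$. Then
$$V^*(R^*R-I)V=\sum_{i\ne j}V_i^*O_i^*O_jV_j.$$
Condition on $O_i$ and apply Lemma 9 with $X=O_iV_iV_i^*O_i^*$, $Y=V_jV_j^*$ and $\gamma=q^{-15}$. Outside the exceptional events, each summand has squared Frobenius norm at most $h^2/m'+\gamma h\le2q^{-14}m$. The sum then has squared Frobenius norm at most $2q^{-10}m$. So at most $2q^{-4}m$ of its eigenvalues exceed $q^{-3}$ in modulus.

Discard those directions and apply the next map to the image of the rest. After 32 maps, the codimension is at most $64q^{-4}m\le m/q$ and the distortion is at most $64q^{-3}\le1/q$. The failure probability is at most $32q^2C_a(q^{-2a}m^{-a}+q^{30a}2^{-\ell})$. Take $a=u+1$, $m\ge64C_a$, and $\ell$ a large multiple of $\log_2q$. □

### A.2 The construction

Fix the absolute constants
$$L=2^{512},\qquad c=L^{-8}/16,\qquad\nu=c/4.$$
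Choose a power of two $Q\ge8$ with $2L(1+c)^{1-Q}/c\le\nu$, and put
$$\Gamma=L^{7Q},\qquad\zeta=\frac1{4L^3\Gamma},\qquad\Lambda=\Gamma^3,\qquad\theta_{\tau,j}=\Lambda^{-\tau}L^{-4j}.$$
Let $\varphi\in(0,1)$ be a failure parameter, to be chosen in terms of $p$. The integers $u,\ell,r_0$ below are sufficiently large in terms of $\varphi$. None of the preceding constants depends on them.

Set $r_j=r_0(1+c)^j$. Let $J\ge0$ be least with $r_J\ge n$, and let $m_j$ be the least power of two that is at least $r_j$. The choice of $Q$ gives
$$\sum_{j'\le j-Qg}Lm_{j'}\le\nu^gr_j\qquad(g=1,2,\dots).\tag{6}$$
Let $T$ be a power of two with $T\ge2Q(J+1)$ and $L^{2T}\ge n$. From now on $1\le i\le T$, $0\le j\le J$, the letter $b$ denotes a power of two, and times are integers in $(-2T,T]$.

At each time $\tau$ draw independent seeds $x_\tau,y_\tau$, each of $O_\varphi(1)$ bits. Let $\mathcal F_\tau$ be the history through time $\tau$.

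For $b\le T$, let $P^b_{i,j}$ be the sketch of Lemma 10 with $q=2^{16b}$ and $m=m_j$, computed from the seeds $x_\tau$ with $i-2b<\tau\le i-b$. It maps dimension $L^{2b}m_j$ to $L^bm_j$, and $\|P^b_{i,j}\|^2\le L^b$. For $b>T$, let $S^b_{i,j}$ be the inclusion of $\mathbb F^n$ in $\mathbb F^{L^{2T}m_j}$. For $b\le T$ put
$$S^b_{i,j}=P^b_{i,j}S^{2b}_{i,j},\qquad H_{i,j}=S^1_{i,j}.$$
Thus $S^b_{i,j}$ is known at time $i-b$, and
$$L^b\|S^b_{i,j}v\|^2\ \text{ is nondecreasing in }b.\tag{7}$$

Let $O_{i,j}$ be the mixer in dimension $Lm_j$, with parameters $a=1$ and $\ell$, computed from $y_i$. Define
$$E_{i,j}=\zeta\,\theta_{i-1,j}\,H_{i,j}^*O_{i,j}H_{i,j}\quad\text{if }j\equiv i\pmod Q,$$
and $E_{i,j}=0$ otherwise. These matrices do not depend on $A$, and together they use $O_\varphi(T)$ bits. Put $A_\tau=A+\sum_{i\le\tau}\sum_jE_{i,j}$.

### A.3 Norms and levels

The analysis uses slowly changing norms in which the upcoming sketches are bounded. For $i>\tau$, let $M^\tau_{i,j}=L^b(S^b_{i,j})^*S^b_{i,j}$, where $b$ is the least power of two with $b\ge i-\tau$. Define the $\mathcal F_\tau$-measurable matrices
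$$W_{\tau,j}=\Big(I+\sum_{i>\tau}\sum_{j'}L^{-3(i-\tau)-3|j'-j|}M^\tau_{i,j'}\Big)^{1/2},\qquad B_{\tau,j}=\theta_{\tau,j}^{-1}\,W_{\tau,j}^{-1}A_\tau W_{\tau,j}^{-1}.$$

The *level* $j_\tau$ equals $J$ for $\tau\le0$. For $\tau\ge1$ and $j=j_{\tau-1}$, set $j_\tau=j-1$ if $j\ge1$ and $N(B_{\tau,j-1},1)\le r_{j-1}$. Otherwise set $j_\tau=j$. Write $W_\tau,B_\tau,\theta_\tau$ for the values at $j=j_\tau$.

By (7), $M^\tau_{i,j}$ decreases with $\tau$. Hence
$$W_{\tau+1,j'}^2\preceq L^6W_{\tau,j}^2\qquad(|j'-j|\le1),\tag{8}$$
$$\|S^b_{i,j}v\|^2\le L^{3(i-\sigma)+3|j-j_\sigma|}\|W_\sigma v\|^2\qquad(b\le i-\sigma).\tag{9}$$
Consider the cones $\mathcal K_\tau(a)=\{v:\|B_\tau W_\tau v\|\le a\|W_\tau v\|\}$.

**Lemma 11 (Looking back).** *For $\sigma<\tau$ and an integer $g\ge1$, there is a subspace $\mathcal Y$ of codimension at most $2\nu^gr_{j_\sigma}$ such that, for all $a>0$,*
$$\mathcal Y\cap\mathcal K_\tau(a)\subset\mathcal K_\sigma\big(a(4\Gamma^2)^{\sigma-\tau}+\tfrac12\Gamma^{g-1}\big).\tag{10}$$
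*Moreover, for every time $\tau$ and integer $h\ge0$,*
$$N(B_\tau,\Gamma^{2h})\le(1+2\nu)\,2^h\,r_{j_\tau}.\tag{11}$$

*Proof.* Write $i=\sigma+1+s$ and $j=j_\sigma+\Delta$, with $s\ge0$. By (9),
$$\theta_\sigma^{-1}\|W_\sigma^{-1}E_{i,j}W_\sigma^{-1}\|\le\zeta\Lambda^{-s}L^{3(s+1)}L^{3|\Delta|-4\Delta}.\tag{12}$$
Split $A_\tau-A_\sigma=X+Y$, where $Y$ collects the terms with $\Delta\le-Q(g+s)$. By (6), $\operatorname{rank}Y\le\sum_s\nu^{g+s}r_{j_\sigma}\le2\nu^gr_{j_\sigma}$. For each $s$, the sum of $L^{3|\Delta|-4\Delta}$ over the remaining $\Delta$ is at most $\Gamma^{g+s}$. So
$$\theta_\sigma^{-1}\|W_\sigma^{-1}XW_\sigma^{-1}\|\le2\zeta L^3\Gamma^g=\tfrac12\Gamma^{g-1}.$$

Take $\mathcal Y=\ker Y$. For $v\in\mathcal K_\tau(a)$, use (8) on both sides of $A_\tau$, together with $\theta_\tau/\theta_\sigma\le(L^4/\Lambda)^{\tau-\sigma}$. This gives
$$\theta_\sigma^{-1}\|W_\sigma^{-1}A_\tau v\|\le a(L^{10}/\Lambda)^{\tau-\sigma}\|W_\sigma v\|.$$
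Since $L^{10}/\Lambda\le1/(4\Gamma^2)$, inclusion (10) follows.

For (11), let $j=j_{\tau-h}$, read as $J$ when $\tau-h\le0$. Then $r_j\le2^hr_{j_\tau}$. If $j=J$, use $n\le r_J$. Otherwise let $\sigma\le\tau-h$ be the time at which level $j$ was entered, so that $N(B_\sigma,1)\le r_j$. If $\sigma=\tau$ we are done. If not, (10) with $g=1$ puts $\mathcal Y\cap\mathcal K_\tau(\Gamma^{2h})$ inside $\mathcal K_\sigma(\frac34)$. That cone contains no subspace of dimension above $r_j$. □

### A.4 The sketches survive seed reuse

For $b\le T$ and $\sigma=i-2b$, take the span of the left and right singular vectors of $B_\sigma$ with values below $\Gamma^{2b}$. Let $Z_{i,b}$ be its image under $W_\sigma^{-1}$. Call $(i,b)$ *bad* if, for some $j$ with $|j-j_\sigma|\le4b$, the sketch $P^b_{i,j}$ violates (5) for the subspace $S^{2b}_{i,j}Z_{i,b}$.

This subspace is known at time $\sigma$, and $P^b_{i,j}$ uses only later seeds. By (11), its dimension is at most $4\cdot2^br_{j_\sigma}\le2^{16b}m_j$. Lemma 10 therefore gives, for large $u$ and $r_0$,
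$$\Pr\big[(i,b)\text{ is bad}\mid\mathcal F_{i-2b}\big]\le(8b+1)2^{-16bu}\le\varphi^b.\tag{13}$$
The event is decided at time $i-b$. Call $\tau$ *clear* if no pair $(i,b)$ with $|i-\tau|\le b$ is bad. Whether $\tau$ is clear is known at time $\tau$.

**Lemma 12 (Clear times).** *Let $\tau\in[0,T)$ be clear. Put $r=r_{j_\tau}$ and $\widetilde H=H_{\tau+1,j_\tau}W_\tau^{-1}$. The left and right singular spaces of $B_\tau$ for the values below one each have a subspace of codimension at most $r/50$ on which $\|\widetilde Hw\|\ge\|w\|/4$.*

*Proof.* We treat the right space. The left space is handled by taking adjoints, since Lemma 11 uses only norms and ranks.

Call a triple $(i,j,b)$ *near* if $|i-\tau|\le b$ and $|j-j_\tau|\le b$. Doubling $b$ preserves this property. For a vector $v$, let $\Psi$ be the maximum of $\|S^b_{i,j}v\|$ over near triples. Taking $b$ large shows that $\Psi\ge\|v\|$.

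*Bounding the norms.* Let $\sigma\le\tau$ and $i>\sigma$, and put $h=(i-\sigma)+(\tau-\sigma)+|j-j_\sigma|$. The triple with $h\le b<2h$ is near, so (7) gives $v^*M^\sigma_{i,j}v\le L^{2h}\Psi^2$. Summing over $i$ and $j$ yields
$$\|W_\sigma v\|\le2L^{\tau-\sigma}\Psi.\tag{14}$$

*Choosing the subspace.* Let $w$ lie in the right singular space, so that $v=W_\tau^{-1}w\in\mathcal K_\tau(1)$. For each near triple with $b\le T$, put $\sigma=i-2b$. Then $\tau-3b\le\sigma\le\tau-b$ and $|j-j_\sigma|\le4b$. Let $W_\sigma v_0$ be the projection of $W_\sigma v$ onto the right singular space of $B_\sigma$ for the values below $\Gamma^{2b}$. Thus $v_0\in Z_{i,b}$ depends linearly on $v$. We impose two linear conditions:

1. The vector $v$ lies in the subspace $\mathcal Y$ of Lemma 11 for $\sigma,\tau$ and $g=b$.
2. The vector $S^{2b}_{i,j}v_0$ lies in the subspace given by (5), which exists because $\tau$ is clear.

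For each $b$ there are at most $16^b$ near triples. The total codimension is at most
$$\sum_b16^b\big(2\nu^b8^b+2\cdot2^b2^{-16b}\big)r\le r/50.$$

*Telescoping.* The first condition gives $v\in\mathcal K_\sigma(\Gamma^b)$, and hence $\|W_\sigma(v-v_0)\|\le\Gamma^{-b}\|W_\sigma v\|$. By (9) and (14), both $S^b_{i,j}(v-v_0)$ and $S^{2b}_{i,j}(v-v_0)$ have norm at most $2L^{12b}\Gamma^{-b}\Psi$. With the second condition,
$$\big|\|S^b_{i,j}v\|-\|S^{2b}_{i,j}v\|\big|\le\big(2^{-16b}+6L^{12b}\Gamma^{-b}\big)\Psi\le16^{-b}\Psi.$$
Summing over scales shows that $\big|\|S^b_{i,j}v\|-\|v\|\big|\le\Psi/15$ for every near triple. In particular $\|v\|\ge14\Psi/15$. The triple $(\tau+1,j_\tau,1)$ is near, so $\|\widetilde Hw\|\ge13\Psi/15$. Finally, $\|w\|\le2\Psi$ by (14). □

### A.5 One step of progress

**Lemma 13 (Progress).** *Suppose $\tau\in[0,T)$ is clear, $j_\tau\ge1$ and $j_\tau\equiv\tau+1\pmod Q$. Conditionally on $\mathcal F_\tau$, the level drops at time $\tau+1$ with probability at least $1-\varphi$.*

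*Proof.* Write $j=j_\tau$, $r=r_j$, $B=B_\tau$ and $O=O_{\tau+1,j}$. The mixer $O$ is independent of $\mathcal F_\tau$. We have $\|\widetilde H\|^2\le L^3$ by (9), and $N(B,1)\le(1+2\nu)r$ by (11). We claim that, with probability at least $1-\varphi$,
$$N\big(B+\zeta\widetilde H^*O\widetilde H,\ \zeta/(16L)\big)\le(1+2\nu-4c)r.\tag{15}$$
If $N(B,1)\le r/2$, this follows from (4). Assume $N(B,1)>r/2$.

Let $U,V$ be orthonormal bases of the left and right singular spaces for the values below one. Put
$$F(O)=U^*\widetilde H^*O\widetilde HV,\qquad X=\widetilde HUU^*\widetilde H^*,\qquad Y=\widetilde HVV^*\widetilde H^*.$$
By Lemma 12, $X$ and $Y$ have trace at least $r/40$. Their Frobenius norms are at most $L^3\sqrt{2r}$, and their dimension is at most $2Lr$. For an independent copy $O'$,
$$\|F(O)-F(O')\|_F^2=\operatorname{tr}(XOYO^*)+\operatorname{tr}(XO'YO'^*)-2\operatorname{Re}\operatorname{tr}(XOYO'^*).$$
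Apply Lemma 9 to the three terms with $\gamma=L^{-8}$. For large $r_0$ and $\ell$, with probability at least $1-\varphi^2$ the sum is at least $r/(1600L)-8r/L^2\ge4r/L^2$.

The difference $F(O)-F(O')$ has at most $2r$ singular values, each at most $2L^3$. On this event, at least $r/(2L^8)=8cr$ of them are therefore at least $1/L$. Call $O$ *successful* if $U^*BV+\zeta F(O)$ has at least $4cr$ singular values that are at least $\zeta/(2L)$. On the same event, one of $O,O'$ is successful. Independence gives $\Pr[O\text{ is unsuccessful}]^2\le\varphi^2$.

For successful $O$, compress $B+\zeta\widetilde H^*O\widetilde H$ to the singular directions of $B$ with values at least one, together with the new directions just found. The result is a square $2\times2$ block matrix. Its diagonal blocks have least singular values at least $\frac12$ and $\zeta/(2L)$, and its off-diagonal blocks have norm at most $\zeta L^3$. The Schur complement has least singular value at least $\zeta/(2L)-2\zeta^2L^6\ge\zeta/(4L)$. The two unit triangular factors have inverses of norm at most two. This proves (15).

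Now add the other terms $E_{\tau+1,j'}$ in the same normalization. By (12), those with $j'\ge j+Q$ have total norm at most $2\zeta L^{3-Q}\le\zeta/(32L)$. By (6), those with $j'\le j-Q$ have total rank at most $\nu r$. So (4) gives
$$N\big(\theta_\tau^{-1}W_\tau^{-1}A_{\tau+1}W_\tau^{-1},\ \zeta/(32L)\big)\le(1+3\nu-4c)r\le r_{j-1}.$$
By (8), passing from this matrix to $B_{\tau+1,j-1}$ multiplies every singular value by at least $\Lambda L^{-10}\ge32L/\zeta$. Hence $N(B_{\tau+1,j-1},1)\le r_{j-1}$, and the level drops. □

### A.6 Counting failures

*Proof of Proposition 5.* Suppose $j_T>0$. Divide the $T$ steps into $T/Q$ blocks of length $Q$. The level drops in at most $J$ blocks, so at least $T/(2Q)$ blocks have no drop. Each of these contains a step $\tau\to\tau+1$ with $j_\tau\equiv\tau+1\pmod Q$. One of two events must therefore occur.

In the first, at least $T/(4Q)$ times satisfy the hypotheses of Lemma 13 and produce no drop. By successive conditioning, this has probability at most $2^T\varphi^{T/(4Q)}$.

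In the second, at least $T/(4Q)$ times are not clear. These times are covered by the integer intervals $(i-2b,i+b]$ of the bad pairs. A finite family of intervals has a disjoint subfamily covering at least half of its union. Hence there are bad pairs with disjoint intervals and $\sum b\ge T/(24Q)$. By (13) and successive conditioning, a given such family is entirely bad with probability at most $\varphi^{T/(24Q)}$. All the intervals lie in $(-2T,2T]$, and a disjoint family is determined by its sets of left and right endpoints. So there are at most $2^{8T}$ families.

Together these bounds give
$$\Pr[j_T>0]\le\big(2^9\varphi^{1/(24Q)}\big)^T.\tag{16}$$

If $j_T=0$, then (11) and $W_T\succeq I$ give $N(A_T,\Lambda^{-T})\le2r_0$. Since $\|H_{i,j}\|^2\le L^{2T}$ and $\zeta\sum_{i,j}\theta_{i-1,j}\le1$, the matrix
$$E=L^{-2T}\sum_{i,j}E_{i,j}$$
is a contraction. Put $\Lambda_1=\Lambda L^2$ and apply the analysis to $L^{2T}A$. It shows that $N(A+E,\Lambda_1^{-T})\le2r_0$ outside the event in (16).

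Finally, choose the power of two $T$ with $\Lambda_1^{-2T}<\varepsilon\le\Lambda_1^{-T}$. Since $J=O(\log n)$ with an absolute constant, the requirements on $T$ hold when $\varepsilon\le n^{-C_0}$ for an absolute $C_0$. Choose $\varphi$ with $2^9\varphi^{1/(24Q)}\le\Lambda_1^{-2p}$, which is possible because $Q$ and $\Lambda_1$ do not depend on $\varphi$. Then (16) is at most $\varepsilon^p$, and we take $k=2r_0$. The seed has $O_p(\log(1/\varepsilon))$ bits and every matrix in the construction has dimension $\varepsilon^{-O_p(1)}$, so the bank is explicit. □
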